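# A direct proof from SAT that minimum ratio covers by extreme rays are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the cone $\mathcal F=\{v\in\mathbb R^n \mid Sv=\mathbf 0,\ v\ge \mathbf 0\}$ of a rational matrix $S$. The MINIMUM GLOBAL RATIO COVER (MGRC) and MINIMUM LOCAL RATIO COVER (MLRC) problems ask for extreme rays of $\mathcal F$ that cover a given set of columns and whose positive entries are as even as possible. Freire et al. proved that both are NP-hard when a single column has to be covered, using the NP-completeness of three dimensional matching. We give a short proof that starts from SAT and needs no intermediate problem. It rests on one observation: the sum of two positive entries is at least twice the smaller one. The same construction shows that MLRC is NP-hard when all columns have to be covered. After one equation is changed, it also shows that MLRC on rational matrices with $n$ columns cannot be approximated in polynomial time within $2^{n^c}$, for any constant $c$, unless P = NP.

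**Keywords:** Extreme rays, elementary modes, NP-hardness, satisfiability.

## 1 Introduction

Let $S$ be a matrix and let $\mathcal F$ be the cone of nonnegative vectors in its kernel. We are concerned with the complexity of covering prescribed columns of $S$ by extreme rays of $\mathcal F$ while keeping small the *ratio*, that is, the largest entry divided by the smallest positive entry.

The question comes from the analysis of metabolic networks. There, the columns of $S$ are reactions, the extreme rays are the *elementary modes*, and a small ratio means that the active reactions carry comparable fluxes. An elementary mode through one given reaction can be found in polynomial time [1], whereas deciding whether there is one through two given reactions is NP-complete [2].

Freire et al. [5] introduced two ways of measuring a cover. The *global* ratio looks at the sum of its rays, and the *local* ratio looks at its worst ray. Their main theorem is that minimizing either one is NP-hard, even for a single column. Their proof, the only one we know, writes the equations of THREE DIMENSIONAL MATCHING (3DM) as the rows of $S$. This step is short, but it depends on the hardness of 3DM. The standard proof of that fact passes from SAT to 3SAT, and then builds truth-setting, satisfaction-testing and garbage-collection components [6, Section 3.1].

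We remove this chain of reductions. An exact covering problem is not needed as a starting point, because the ratio can itself forbid two variables from being positive together: it suffices to add a column that holds their sum. The formula can therefore be written directly into the matrix. The whole argument from SAT is no longer than the final step from 3DM in [5], and the only result it uses is Cook's theorem [4]. The price is that the numbers of rows and columns may be quadratic in the length of the formula.

Two ingredients are borrowed. From [5] we keep the use of the column to be covered as a right-hand side, and the idea of testing for ratio 1. Viewing a satisfying assignment as a conflict-free choice of one literal per clause goes back to Karp's reduction to CLIQUE [7]. This view was also used recently, through paths with forbidden pairs, by Bendeks and Kuperberg [3] for a different problem on reaction networks.

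Section 2 states the two problems. Section 3 proves the main theorem (Theorem 1), and then draws two further consequences from the construction. Section 4 concludes.

## 2 Notation and definitions

We follow the terminology of [5]. Let $S\in\mathbb Q^{m\times n}$, with entries written in binary, and let $\mathcal F=\{v\in\mathbb R^n \mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$. Write $sup(v)=\{i \mid v_i\neq 0\}$. An *extreme ray* (ER) is a nonzero vector of $\mathcal F$ whose support is inclusion-minimal among the nonzero vectors of $\mathcal F$.

A vector $v$ *covers* column $k$ when $v_k>0$. A *cover* of a nonempty set $R$ of columns is a finite set $C$ of ERs such that every column of $R$ is covered by some member of $C$. For a nonzero $v\in\mathcal F$ and a cover $C$, put

$$
r(v)=\frac{\max_i v_i}{\min_{i\in sup(v)} v_i},\qquad
\psi(C)=r\Big(\sum_{v\in C}v\Big),\qquad
\phi(C)=\max_{v\in C} r(v).
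$$

These are the *ratio* of $v$, the *global ratio* of $C$ and the *local ratio* of $C$. All three are at least 1.

**Problem 1.** [MGRC] Given $S$ and $R$, find a cover $C$ of $R$ that minimizes $\psi(C)$.

**Problem 2.** [MLRC] Given $S$ and $R$, find a cover $C$ of $R$ that minimizes $\phi(C)$.

As in [5], an instance is required to have at least one cover. All the instances that we construct have one.

## 3 Complexity of the MGRC and MLRC problems

We write $\mathrm{MGRC}^k$ and $\mathrm{MLRC}^k$ for the restrictions of the two problems to $R=\{k\}$. We reduce from the following problem, which is NP-complete [4].

**Problem 3.** [SAT] Given a conjunction $\mathcal I$ of one or more nonempty clauses, each a disjunction of literals, decide whether some truth assignment satisfies $\mathcal I$.

An *occurrence* is one appearance of a literal in one clause, and we regard a clause as the set of its occurrences. A *conflict* $ij$ is an unordered pair of occurrences $i$ and $j$ of opposite literals.

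**Theorem 1.** *Both $\mathrm{MGRC}^k$ and $\mathrm{MLRC}^k$ are NP-hard. For each of them, even if all entries of $S$ lie in $\{-1,0,1\}$, it is NP-hard to distinguish optimum 1 from optimum at least 2.*

*Proof.* Given $\mathcal I$, take a column for each occurrence, a column for each conflict, and one more column $k$. The rows of $S$ are the equations

$$
\sum_{i\in Q} v_i = v_k \qquad \text{for each clause } Q, \tag{1}
$$

$$
v_i+v_j = v_{ij} \qquad \text{for each conflict } ij. \tag{2}
$$

This matrix has entries in $\{-1,0,1\}$ and is built in polynomial time.

Select one occurrence in each clause. The *vector of the selection* is the $u\in\mathcal F$ with $u_k=1$, with $u_i=1$ on the selected occurrences and $u_i=0$ on the others, and with $u_{ij}$ given by (2). If $w\in\mathcal F$ and $sup(w)\subseteq sup(u)$, then (1) gives $w_i=w_ku_i$ for every occurrence $i$, and (2) then gives $w=w_ku$. Hence $u$ is an ER, and $\{u\}$ is a cover of $\{k\}$.

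Suppose that $\mathcal I$ has a satisfying assignment, and select a true occurrence in each clause. No conflict has both of its members selected, so $u$ is a 0/1 vector and $\psi(\{u\})=\phi(\{u\})=1$.

Conversely, suppose that a cover $C$ of $\{k\}$ has $\psi(C)<2$ or $\phi(C)<2$. Then there is $v\in\mathcal F$ with $v_k>0$ and $r(v)<2$: take the sum of $C$ in the first case, and a member of $C$ covering $k$ in the second. By (1), every clause has an occurrence $i$ with $v_i>0$. No two such occurrences are in conflict, since (2) would give $v_{ij}\ge 2\min(v_i,v_j)>0$ and hence $r(v)\geq 2$. We can therefore make all of them true, and this satisfies $\mathcal I$. □

For example, take $\mathcal I=(a\vee b)\wedge(\neg a\vee b)$ and number its occurrences from left to right. The only conflict is between occurrences 1 and 3. With the four occurrences first, then the conflict, and then $k$, we obtain

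$$
S=\begin{pmatrix}1&1&0&0&0&-1\\ 0&0&1&1&0&-1\\ 1&0&1&0&-1&0\end{pmatrix}.
$$

Selecting occurrences 1 and 4 gives the ER $(1,0,0,1,1,1)$, of ratio 1. Selecting the conflicting occurrences 1 and 3 gives the ER $(1,0,1,0,2,1)$, of ratio 2.

**Corollary 1.** *Problems 1 and 2 are NP-hard.*

The proof of the main theorem is now complete. The same construction also gives the second hardness result stated in [5], once the formula is made symmetric. The symmetrization is a variant of the usual reduction from SAT to not-all-equal SAT.

**Theorem 2.** *The MLRC problem is NP-hard when $R$ is the set of all columns, even if all entries of $S$ lie in $\{-1,0,1\}$.*

*Proof.* Let $z$ be a new variable. Form $\mathcal I'$ by replacing each clause $Q$ of $\mathcal I$ with the two clauses $Q\vee z$ and $\bar Q\vee\neg z$, where $\bar Q$ is $Q$ with each literal negated. Negating all variables exchanges these two clauses, so the satisfying assignments of $\mathcal I'$ come in complementary pairs. With $z$ false, $\mathcal I'$ reduces to $\mathcal I$. Thus $\mathcal I'$ is satisfiable exactly when $\mathcal I$ is, and in that case every literal is true in some satisfying assignment of $\mathcal I'$.

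Apply the construction of Theorem 1 to $\mathcal I'$. The vector of a selection containing occurrence $i$ covers $i$, $k$ and all conflicts containing $i$. So one such vector for each $i$ gives a cover of all columns. If $\mathcal I'$ is satisfiable, each of these selections can be chosen among the true occurrences of a satisfying assignment, and the cover has local ratio 1. Otherwise, the proof of Theorem 1 shows that every cover has local ratio at least 2, because it covers $k$. □

*Remark.* The argument sketched for this statement in the HAL version of [5] does not work as written. Its matrix consists of the incidence vectors of the triples, their negatives, and the column $-\mathbf 1$. The claim is that an ER of ratio 1 covers this last column only if there is a perfect matching.

Consider the triples $(w_2,x_1,y_1)$, $(w_1,x_2,y_1)$, $(w_1,x_1,y_2)$ and $(w_1,x_1,y_1)$. Any two of them meet, so there is no perfect matching. However, their incidence vectors $a_1,\dots,a_4$ are linearly independent and satisfy $a_1+a_2+a_3-a_4=\mathbf 1$. Hence the columns $a_1,a_2,a_3,-a_4,-\mathbf 1$ support an ER of ratio 1. This issue does not affect the main theorem of [5].

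Approximation algorithms for $\mathrm{MLRC}^k$ are suggested in [5] as a direction for further work. By making a conflict produce a very small entry instead of a large one, we obtain a strong limit on such algorithms.

**Theorem 3.** *Let $c$ be a fixed positive integer. Unless P = NP, no polynomial time algorithm approximates $\mathrm{MLRC}^k$ within a factor $2^{n^c}$ on all rational matrices, where $n$ is the number of columns.*

*Proof.* Keep the columns of Theorem 1 and equations (1). Put $\varepsilon=2^{-n^c-2}$, a number with polynomially many bits, and replace (2) by

$$
v_i+v_j+v_{ij}=(2+\varepsilon)v_k \qquad\text{for each conflict } ij. \tag{3}
$$

Define the vector $u$ of a selection as before, using (3) in place of (2). Then $u_{ij}=\varepsilon$ if both $i$ and $j$ are selected, and $u_{ij}\in\{1+\varepsilon,2+\varepsilon\}$ otherwise. As before, every $w\in\mathcal F$ with $sup(w)\subseteq sup(u)$ equals $w_ku$, so $u$ is an ER.

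Every ER $v$ covering $k$ is a multiple of such a vector. Indeed, (1) gives $v_i\le v_k$ for each occurrence $i$, so (3) gives $v_{ij}>0$ for each conflict $ij$. By (1), we can select in each clause an occurrence with $v_i>0$. The vector $u$ of this selection satisfies $sup(u)\subseteq sup(v)$. By minimality the two supports are equal, and so $v=v_ku$.

If $\mathcal I$ is satisfiable, some selection contains no conflict, and the optimum is at most 3. If not, every selection contains a conflict, and the optimum is at least $1/\varepsilon=4\cdot 2^{n^c}$. An approximation within a factor $2^{n^c}$ would distinguish the two cases. □

## 4 Conclusion and future work

The hardness of both minimum ratio cover problems follows from Cook's theorem and two families of linear equations. The first makes every clause contain a positive occurrence. The second lets the ratio detect two positive occurrences that contradict each other.

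We leave two questions on approximation. Theorem 3 uses a coefficient with many bits, so it does not settle how well MLRC can be approximated on matrices with entries in $\{-1,0,1\}$. It also does not apply to the global ratio, for which our results exclude only factors smaller than 2.
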